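\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Pe}{\widehat{\mathbf{P}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{El Farol finds its level: self-organization with true information,
linear payoffs and long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the El Farol bar problem in the binary form of Challet, Marsili
and Ottino, with $N$ deterministic agents, true information, linear payoffs
and a random initial history. Let the memory $m$ tend to infinity, with
$N\ge m^2$. We prove that the time-averaged distance between the attendance
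and the comfort level is $o(N)$ for every level that the agents' strategies
can attain, however biased these strategies are. For a finite bias and a
level strictly inside the attainable range, this fails if the information
is random or if the payoffs record only a sign. In the same regime, widely
spread initial scores reduce the mean distance to $O(m^{3/2}\log N)$, which
is polylogarithmic in $N$ in the usual thermodynamic limit.
\end{abstract}

\section{Introduction}

Much of what is known about large populations of inductive agents comes
from the Minority Game~\cite{CZ}, usually after the history of the game has
been replaced by a random signal. The replacement was suggested by
Cavagna's simulations~\cite{Cavagna}. Later theories of the game with its
true history~\cite{CM,Coolen} found quantitative corrections and the same
overall picture. Here we prove that in the El Farol bar problem the two
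kinds of information can give attendances that differ by a finite fraction
of the population, and that the true history produces a strong form of
self-organization.

In Arthur's problem~\cite{Arthur}, $N$ people decide every week whether to
visit a bar that is pleasant only if the attendance $A$ is below a comfort
level $L$. Each holds a few forecasting rules and follows the one with the
best record. Arthur saw in simulations that the mean attendance settles at
$L$, and asked why.

Challet, Marsili and Ottino~\cite{CMO} pointed out that this need not
involve any learning. If a typical strategy recommends the bar with
frequency $\bar a=L/N$, then agents who choose blindly already give
$A\approx L$. These authors introduced a model in which $\bar a$ is a free
parameter, and solved it by the replica method for random information and
a bias $\bar a-L/N$ of order $N^{-1/2}$. Their observation leaves the real
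test of Arthur's idea open. Can inductive agents find the comfort level
when it has \emph{not} been built into their strategies? In the simulations
of~\cite{CMO}, the range of biases around zero that agents can correct
shrinks as their memory $m$ grows, which suggests that they cannot.

Our main result is that they can. We take the model of~\cite{CMO} with true
information, linear payoffs, deterministic choices and a random initial
history. Each agent has $S\ge2$ strategies, and $m\to\infty$ with
$N\ge m^2$. We prove that the time average of $|A-L|/N$ tends to zero
whenever
\[
\bar a^{S}\le L/N\le 1-(1-\bar a)^{S}.
\]
No larger interval is possible, even for a planner who tells every agent
which of her strategies to use. Outside it, the agents reach the nearest
attainable attendance. The theorem concerns the actual trajectory over an
infinite time horizon, and it allows all initial scores to be zero.

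For a finite bias, and $L/N$ strictly inside this interval, we obtain more.
The attendance stays near $\bar aN$ if the information is random. It also
stays there if strategies are rewarded only for being on the right side of
$L$. So two simplifications often regarded as harmless each change the
answer at order $N$. Moreover, if the initial scores are widely spread, the
mean of $|A-L|$ is $O(m^{3/2}\log N)$. When $2^m/N$ is fixed this is
$O((\log N)^{5/2})$, against order $\sqrt N$ for independent agents who
attend with the correct probability.

Parts of the mechanism have been seen before. For $S=2$ the interval above
appears in~\cite{CMO}, as the range in which a single recurring history can
be learned, and it is used there to explain good coordination near its two
ends. For sign payoffs, Johnson \emph{et al.}~\cite{JHZT} found the frozen
state that lies outside the interval, and noted that random histories miss
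it. Chan \emph{et al.}~\cite{CLHJ} observed numerically that, near the ends
of the interval, that game uses only the $m+1$ histories with at most one
exceptional week. They analyzed its cycles assuming this confinement. We
prove the confinement for every finite bias at large $m$. That diverse
initial scores damp fluctuations is known in the unbiased game with short
memory~\cite{WLG}. In a different direction, Zambrano~\cite{Zambrano}
related the attendance in Arthur's own simulation to the Nash equilibria of
the one-week game. None of these works gives convergence to $L$ across the
interval.

\section{The bar problem with biased strategies}

\subsection{Strategies, scores and information}

A history is a word $\mu\in\{0,1\}^m$ describing the last $m$ weeks. The
letter $0$ stands for a crowded week ($A>L$) and $1$ for an uncrowded one
($A<L$). We take $L\in(0,N)$ to be a half-integer, so that $|A-L|\ge1/2$,
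and we write
\[
\ell=L/N,\qquad \delta=\bar a-\ell .
\]
Agent $i$ has $S\ge2$ strategies. Strategy $s$ tells her to attend after
history $\mu$ if $a_{i,s}^\mu=1$, and to stay home if $a_{i,s}^\mu=0$. The
entries $a^\mu_{i,s}$ are independent Bernoulli variables with mean
$\bar a\in(0,1)$. In week $t$ she uses the strategy $s_i(t)$ with the
highest score $U_{i,s}(t)$, taking the smallest index in case of a tie.
As in~\cite{CMO},
\begin{equation}\label{dyn}
A(t)=\sum_{i=1}^N a_{i,s_i(t)}^{\mu(t)},\qquad
U_{i,s}(t+1)=U_{i,s}(t)-\bigl(2a_{i,s}^{\mu(t)}-1\bigr)\,[A(t)-L].
\end{equation}
We call these payoffs \emph{linear}. With \emph{sign} payoffs, $A(t)-L$ is
replaced by $N\sgn[A(t)-L]$ in the update of the scores.

With \emph{true information}, $\mu(t+1)$ is obtained from $\mu(t)$ by
dropping the oldest letter and appending the outcome of week $t$. With
\emph{random information}, the $\mu(t)$ are independent and uniform. In
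both cases $\mu(0)$ is uniform. The initial scores are
$U_{i,s}(0)=2Nb_{i,s}$, with $b_{i,s}$ uniform on $[0,\tau]$. All these
random choices are independent. The case $\tau=0$ is the usual start with
equal scores.

Put $x(t)=[A(t)-L]/N$ and
\[
u^\mu(t)=\sum_{t'<t:\ \mu(t')=\mu}x(t'),
\]
with $\sgn x(t')$ in place of $x(t')$ for sign payoffs. Up to a term that
does not depend on $s$, the score $U_{i,s}(t)/2N$ is the value at $u=u(t)$
of
\begin{equation}\label{V}
V_{i,s}(u)=b_{i,s}-\sum_\mu a_{i,s}^\mu u^\mu .
\end{equation}
Let $F^\mu(u)$ be the fraction of agents whose best strategy under the
scores~\eqref{V} attends after $\mu$. Then $x(t)=F^{\mu(t)}(u(t))-\ell$.

\subsection{What the agents achieve}

Unless stated otherwise, $S$ and $\bar a$ are fixed and
\[
m\to\infty,\qquad N\ge m^2,
\]
while $L$ and $\tau<\infty$ may vary arbitrarily along the sequence. This
includes the thermodynamic limit $2^m/N\to\alpha$ for every $\alpha>0$.
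``With high probability'' means with probability tending to one. Time
averages are taken first:
\[
\avg{f}=\limsup_{T\to\infty}\frac1T\sum_{t<T}f(t).
\]

Set $\ell_-=\bar a^S$ and $\ell_+=1-(1-\bar a)^S$. After any history, a
fraction $\ell_-+o(1)$ of the agents have only strategies that attend, and
a fraction $1-\ell_++o(1)$ have only strategies that stay home (see
Lemma~\ref{few}). So no selection of strategies takes $A/N$ more than
$o(1)$ outside $[\ell_-,\ell_+]$. Let $\ell^*$ be the point of this
interval closest to $\ell$.

\begin{theorem}\label{main}
With true information and linear payoffs,
\[
\avg{\,|A/N-\ell^*|\,}\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

Exchanging attendance with absence replaces $(\bar a,\ell)$ by
$(1-\bar a,1-\ell)$ and preserves the dynamics. For finer statements it is
therefore enough to treat a bias of one sign. We fix $\theta>0$ and
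consider
\begin{equation}\label{interior}
\ell_-+\theta\le\ell\le\bar a-\theta .
\end{equation}
The positive constants $c$ and $C$ depend only on $S$, $\bar a$ and
$\theta$, and may change from line to line.

\begin{theorem}\label{rates}
Assume true information, linear payoffs and~\eqref{interior}. With high
probability the following hold.
\begin{enumerate}
\item[(a)] For every $T\ge1$,
\[
\frac1T\sum_{t<T}|A(t)-L|\le CN\left(\frac1{\log m}+\frac{m(m+\tau)}{T}\right).
\]
\item[(b)] At most $2m+1$ histories ever occur, and the long-run frequency
of uncrowded weeks is at most $C/(m\log m)$.
\item[(c)] If $\tau>0$, then $\avg{|A-L|}\le Cm^{3/2}(\log N+N/\tau)$.
\item[(d)] $\avg{|A-L|}\ge c\sqrt m$ and
$\sigma^2=\avg{(A-L)^2}\ge cN\sqrt m$.
\end{enumerate}
\end{theorem}

By (a), when $\tau=0$ the agents organize within order $m^2\log m$ weeks,
long before they could have seen all $2^m$ histories. By (b), the bar is
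nevertheless almost always crowded. For $\tau\ge N$, parts (c) and (d)
determine the mean distance from $L$ up to a factor $m\log N$.

The next theorem shows that each of the three main hypotheses matters.

\begin{theorem}\label{needed}
\leavevmode
\begin{enumerate}
\item[(a)] With random information, for either payoff and any $L$,
$\avg{|A/N-\bar a|}\to0$ in probability.
\item[(b)] With true information, sign payoffs and~\eqref{interior},
$\avg{|A/N-\bar a|}\to0$ in probability.
\item[(c)] Let $m$ be fixed, $\tau=0$ and $N\to\infty$. There is a finite
set $E$, depending only on $S$, $\bar a$ and $m$, such that if $\ell$
converges to a point outside $E$, then $\inf_t|A(t)-L|/N$ is bounded away
from zero with high probability.
\end{enumerate}
\end{theorem}

\subsection{From one agent to the population}

We write $\Pe$ for the empirical distribution of the $N$ agents and $\Pp$
for the law of one freshly drawn agent. Under $\Pp$, quantities produced by
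the game, such as $u$, are held fixed. For an agent and an ordered pair
$s\ne s'$ of her strategies, put $\xi^\mu=a_{s'}^\mu-a_s^\mu$, so that
\[
V_s-V_{s'}=b_s-b_{s'}+\sum_\mu u^\mu\xi^\mu .
\]
Under $\Pp$ the $\xi^\mu\in\{-1,0,1\}$ are independent and symmetric.

We use two classical bounds. Hoeffding's inequality gives, for $y>0$,
\begin{equation}\label{hoef}
\Pp\Bigl(\sum_\mu g_\mu\xi^\mu\ge y\Bigr)
\le\exp\Bigl(-\frac{y^2}{2\sum_\mu g_\mu^2}\Bigr).
\end{equation}
Erd\H{o}s~\cite{Erdos} proved that a sum of $k$ real numbers of modulus at
least $h>0$, with independent uniform signs, lies in a given open interval
of length $2h$ with probability at most
$2^{-k}\binom{k}{\lfloor k/2\rfloor}$. Conditioning on the $|\xi^\mu|$, we
deduce that if at least $k$ coefficients have $|g_\mu|\ge h$, then
\begin{equation}\label{LO}
\Pp\Bigl(\sum_\mu g_\mu\xi^\mu\in I\Bigr)\le\frac{C(1+r/h)}{\sqrt k}
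\qquad\text{for every interval $I$ of length $r$.}
\end{equation}

The coefficients that we shall meet depend on the agents themselves. The
next two lemmas compare $\Pe$ with $\Pp$ for all coefficients at once. This
is what allows an infinite time horizon.

\begin{lemma}\label{few}
Fix an integer $w$. With high probability, uniformly over all sets $J$ of
at most $w$ histories, the laws of $(a_s^\mu)_{s\le S,\,\mu\in J}$ under
$\Pe$ and $\Pp$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
There are at most $2^{mw}$ nonempty sets $J$, and the array takes at most
$2^{Sw}$ values. By Hoeffding's inequality, the empirical frequency of a
given value is off by more than $m^{-1/4}$ with probability at most
$2\exp(-2N/\sqrt m)\le2\exp(-2m^{3/2})$. Take a union bound.
\end{proof}

Now let $\cH$ be a set of at most $2m+1$ histories, chosen independently of
the agents. Describe an agent by the vector
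$(b_s,a_s^\mu)_{s\le S,\,\mu\in\cH}\in\mathbb R^d$, where $d\le S(2m+2)$.
Call a subset of $\mathbb R^d$ \emph{simple} if it is a Boolean combination
of at most $2S^2$ half-spaces. For example, if $u$ is supported on $\cH$
and $\mu\in\cH$, the agents counted by $F^\mu(u)$ form a simple set.

\begin{lemma}\label{VC}
Let $\eps=C_0\,m\log N/N$, where $C_0$ is a large enough constant depending
on $S$. With probability at least $1-2/N$, every simple set $Q$ satisfies
\begin{equation}\label{vc}
|\Pe(Q)-\Pp(Q)|\le\sqrt\eps,\qquad \Pe(Q)\le2\,\Pp(Q)+\eps .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that a class of sets cuts out at most $\Pi$ subsets from any $2N$
points, and put $\Lambda=\log(4\Pi/p)$. The relative deviation inequalities
of Vapnik and Chervonenkis~\cite[Theorem~5.1]{BBL} state that each of
\[
\Pe(Q)-\Pp(Q)\le2\sqrt{\Pe(Q)\Lambda/N},\qquad
\Pp(Q)-\Pe(Q)\le2\sqrt{\Pp(Q)\Lambda/N}
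\]
holds for all $Q$ in the class with probability at least $1-p$.
Half-spaces cut out at most $(2N+1)^{d+1}$ subsets, so simple sets have
$\log\Pi\le Cm\log N$. Take $p=1/N$, and $C_0$ such that
$4\Lambda/N\le\eps$. The first bound in~\eqref{vc} follows at once. The
second follows from $\sqrt{\eps\Pe(Q)}\le[\eps+\Pe(Q)]/2$.
\end{proof}

Since $N\ge m^2$, we have $\eps\le C\log m/m$.

\section{Random information and short memory}

We start with the two cases in which the path of the history plays no role.

\begin{proof}[Proof of Theorem~\ref{needed}(a)]
Put $\tilde a_{i,s}^\mu=a_{i,s}^\mu-\bar a$. For any selection
$(s_1,\dots,s_N)$ of strategies,
\[
2^{-m}\sum_\mu\Bigl(\frac1N\sum_i\tilde a^\mu_{i,s_i}\Bigr)^2
\le R:=\frac1{N^2}\sum_{i,j}\sum_{s,s'}
\Bigl|2^{-m}\sum_\mu\tilde a^\mu_{i,s}\tilde a^\mu_{j,s'}\Bigr| .
\]
A term with $i\ne j$ has expectation at most $2^{-m/2}$, and a term with
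$i=j$ is at most $1$. Hence $R$ has expectation at most
$S^2(2^{-m/2}+1/N)$. The history $\mu(t)$ is independent of the strategies
and of the selection made in week $t$. So, given the agents and the past,
$[A(t)/N-\bar a]^2$ has mean at most $R$. The strong law for bounded
martingale differences gives $\avg{(A/N-\bar a)^2}\le R$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{needed}(c)]
There are $2^{S2^m}$ possible lists of $S$ strategies. When $\tau=0$,
agents with the same list always act alike. The frequency of each list
converges in probability to its probability under $\Pp$. Let $E$ be the set
of all subset sums of these probabilities. With high probability, $A(t)/N$
is within $o(1)$ of $E$ for all $t$.
\end{proof}

With random information the agents would have to cancel their bias on
$2^m$ histories at once, and they cannot. We now show that true information
lets them concentrate on one.

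\section{True information}

Until Section~\ref{vanishing} we assume that $\delta\ge\theta>0$ and that
$m$ is large. We do not assume the lower bound in~\eqref{interior} unless
we say so. Sections~\ref{path} and~\ref{stays} apply to both payoffs.

\subsection{The path in the space of histories}\label{path}

Let $e_0$ be the history of $m$ crowded weeks. For $1\le k\le m$, let $e_k$
be the history whose only uncrowded week occurred $k$ weeks ago.

With high probability, $\mu(0)$ has at least two $1$'s among its
$\lfloor m/2\rfloor$ most recent letters. We fix such a $\mu(0)$. Appending
$0$'s to it produces at most $m$ distinct histories, counting $\mu(0)$,
before $e_0$ is reached. Those with at least two $1$'s form a set $\cT$
with $m/2\le|\cT|\le m$. The others are $e_{k_0},\dots,e_m$ for some $k_0$.
We put
\[
\cH=\cT\cup\{e_0,\dots,e_m\}
\]
and work on the event~\eqref{vc}. Everything up to Section~\ref{vanishing}
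is then deterministic.

\begin{lemma}\label{influence}
Let $u$ be supported on $\cH$, and let $\mu\in\cH$.
\begin{enumerate}
\item[(i)] $F^\mu(u)$ is non-increasing in $u^\mu$.
\item[(ii)] If $u^\mu=0$, then $|F^\mu(u)-\bar a|\le\sqrt\eps$.
\item[(iii)] If $u^{e_j}\ge h>0$ for all $1\le j\le m$ with $e_j\ne\mu$,
then
\[
|F^\mu(u)-\bar a|\le\sqrt\eps+C(1+|u^\mu|/h)/\sqrt m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Raising $u^\mu$ lowers the scores of the strategies that attend after $\mu$
and leaves the other scores unchanged. This gives (i).

Let $s^\circ$ be the strategy that an agent would choose if $u^\mu$ were
set to zero. Under $\Pp$ it is independent of her entries at $\mu$, so
$\Pp(a^\mu_{s^\circ}=1)=\bar a$. With~\eqref{vc} this gives (ii).

Her actual choice can differ from $s^\circ$ only if two of her scores,
computed with $u^\mu=0$, are within $|u^\mu|$ of each other. Under the
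hypothesis of (iii), this has $\Pp$-probability at most
$C(1+|u^\mu|/h)/\sqrt m$ by~\eqref{LO}. Apply~\eqref{vc} again.
\end{proof}

\begin{lemma}\label{confine}
Let $\eta=C_1\sqrt{\log m/m}$, with $C_1$ a large enough constant. For
every $t$ we have $\mu(t)\in\cH$, and
\begin{equation}\label{offzero}
|x(t)-\delta|\le\eta\qquad\text{whenever }\mu(t)\ne e_0 .
\end{equation}
\end{lemma}

\begin{proof}
For large $m$ we have $\eta\le\theta/2$. Suppose that the claim holds
before week $t$. Then every earlier week with a history other than $e_0$
was crowded, and it raised the corresponding coordinate of $u$ by an amount
in $[\theta/2,1]$. The path of histories up to $\mu(t)$ is therefore an
initial part of the following one: pass once through $\cT$ and
$e_{k_0},\dots,e_m$, and then alternate between repetitions of $e_0$ and
the loop $e_1,\dots,e_m$. In particular $\mu(t)\in\cH$, and $u(t)$ is
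supported on $\cH$.

Let $\mu(t)\ne e_0$. If this history is new, Lemma~\ref{influence}(ii)
gives~\eqref{offzero}. Otherwise it is some $e_k$ that has already occurred
$n\ge1$ times. Between consecutive occurrences of $e_k$, every other $e_j$
with $j\ge1$ occurs once. Hence $0<u^{e_k}\le n$ and
$u^{e_j}\ge n\theta/2$, and Lemma~\ref{influence}(iii)
gives~\eqref{offzero}.
\end{proof}

\subsection{Stays and excursions}\label{stays}

A \emph{stay} is a maximal run of weeks with history $e_0$. If it is
finite, its last week is uncrowded, and it is followed by an
\emph{excursion} of $m$ crowded weeks through $e_1,\dots,e_m$. During an
excursion the attendance is close to $\bar aN$, by~\eqref{offzero}. So
everything depends on how long the stays last.

Number the stays $n=0,1,2,\dots$. During stay $n$ only the coordinate
$z=u^{e_0}$ changes. The coordinate $u^{e_k}$ has a fixed value
$u_k^{(n)}$, which is a sum of $n$ or $n+1$ increments in $[\theta/2,1]$.
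For a pair $s\ne s'$, the score difference $V_s-V_{s'}$ without its $e_0$
term is
\begin{equation}\label{Y}
Y_n=Z+\sum_{k=1}^m u_k^{(n)}\xi^{e_k},\qquad
Z=b_s-b_{s'}+\sum_{\nu\in\cT}u^\nu\xi^\nu .
\end{equation}
The part $Z$ does not depend on $n$, and
\[
|Z|\le B:=m+\tau .
\]

Let $G_n(z)$ be $F^{e_0}$ as a function of $z$, with the other coordinates
as in stay $n$. It is non-increasing. If stay $n$ is finite, let $z_n$ be
the value of $z$ in its last week. Then $G_n(z_n)<\ell$, and stay $n+1$
starts with $z\in[z_n-1,z_n)$.

Suppose that an agent is counted in $G_{n'}(z')$, using strategy $s$, but
not in $G_n(z)$, where she uses $s'$. Then $a_s^{e_0}=1$ and
$a_{s'}^{e_0}=0$, and for this pair $Y_{n'}\ge z'$ and $Y_n\le z$. The set
of agents for whom these two inequalities hold for some pair is simple. Thus
\begin{equation}\label{switch}
G_{n'}(z')-G_n(z)\le2S^2\,\Pp(Y_n\le z,\ Y_{n'}\ge z')+\eps .
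\end{equation}

Let $\hat\ell_-$ be the fraction of agents all of whose strategies attend
after $e_0$. We have $|\hat\ell_--\ell_-|\le\sqrt\eps$, and
$\hat\ell_-\ne\ell$ because $L$ is not an integer. Any other agent is
counted in $G_n(z)$ only if $Y_n\ge z$ for some pair. Hence
\begin{equation}\label{floor}
\hat\ell_-\le G_n(z)\le\hat\ell_-+\Pe(Y_n\ge z\text{ for some pair}).
\end{equation}

\begin{lemma}\label{height}
If $\hat\ell_->\ell$, stay $0$ never ends, and $A(t)=\hat\ell_-N$ for all
large $t$. If $\hat\ell_-<\ell$, every stay is finite,
\begin{equation}\label{zlow}
z_n\ge c\,n\sqrt m ,
\end{equation}
and $z\le B+(n+1)m+1$ at all times up to the end of stay $n$.
Under~\eqref{interior} the second case holds, and the upper bound improves
to
\begin{equation}\label{zup}
z\le B+K(n+1)\sqrt m+1 ,
\end{equation}
where $K$ depends only on $S$ and $\theta$.
\end{lemma}

\begin{proof}
Each crowded week of a stay raises $z$ by at least $1/(2N)$ and at most
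$1$. By~\eqref{Y} and~\eqref{floor}, $G_n(z)=\hat\ell_-$ for
$z>B+(n+1)m$. If $\hat\ell_->\ell$, every week of stay $0$ is crowded, so
$z\to\infty$ and the first claim follows. If $\hat\ell_-<\ell$, then during
stay $n$ the variable $z$ can increase only from values at most $B+(n+1)m$.
This gives the finiteness of the stays and the first upper bound.

Assume~\eqref{interior}. For $z>B+K(n+1)\sqrt m$, Chebyshev's inequality
gives $\Pp(Y_n\ge z)\le K^{-2}$. Choose $K$ with $2S^2/K^2\le\theta/2$.
Then~\eqref{floor} and~\eqref{vc} give
$G_n(z)\le\ell_-+\sqrt\eps+\theta/2+\eps<\ell$, and~\eqref{zup} follows in
the same way.

Finally, $G_n(0)\ge\bar a-\sqrt\eps>\ell$, so $z_n>0$. For $n\ge1$,
Lemma~\ref{influence}(iii) gives
\[
\theta\le\bar a-G_n(z_n)\le\sqrt\eps
+\frac{C}{\sqrt m}\Bigl(1+\frac{2z_n}{n\theta}\Bigr),
\]
which implies~\eqref{zlow}.
\end{proof}

\subsection{The duration of a stay}

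In this subsection the payoffs are linear and $\hat\ell_-<\ell$. During
stay $n$, the variable $z$ then advances at speed $x=G_n(z)-\ell$.

The difficulty is the following. By~\eqref{zlow}, $z$ must gain order
$\sqrt m$ per stay. But the $u_k^{(n)}$ are nearly equal, so the values of
$Y_n$ may form clusters, each containing a fraction of order $1/\sqrt m$ of
the agents. A speed of $1/\sqrt m$ would make the stays last only order $m$
weeks, like the excursions, and Theorem~\ref{main} would fail. What saves
it is the term $Z$. The payoffs of the first few weeks remain in the scores
forever, and they spread out each cluster. As a result $z$ slows down near
the end of a stay.

\begin{lemma}\label{slope}
For $n\ge B$, all $z$ and all $r\ge0$,
\[
G_n(z-r)-G_n(z)\le C(r+\log m)/m .
\]
\end{lemma}

\begin{proof}
We may assume $r\le m$. Let $I=[z-r,z]$. If $Y_n\in I$, then
$\sum_ku_k^{(n)}\xi^{e_k}$ lies in a fixed interval of length
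$r+2B\le3n$. Its coefficients are at least $n\theta/2$, so by~\eqref{LO}
this has probability at most $C/\sqrt m$.

Given this sum, $Z$ must lie in an interval of length $r$. Now $Z$ is
independent of the sum, and it contains at least $m/2$ terms
$u^\nu\xi^\nu$ with $u^\nu\ge\theta/2$. So the conditional probability is
at most $C(1+r)/\sqrt m$. Hence $\Pp(Y_n\in I)\le C(1+r)/m$, and we
conclude by~\eqref{switch}.
\end{proof}

We must also prevent $z$ from gaining all the required distance in a few
fast stays.

\begin{lemma}\label{shift}
Let $n\ge B$. Then
\[
G_{n+1}(z_n+D)\le\ell+C\log m/m
\]
for $D=\sqrt{2m\log m}$. Under~\eqref{interior} the same holds for
$D=(2K+4)\sqrt m$.
\end{lemma}

\begin{proof}
By~\eqref{switch} and $G_n(z_n)<\ell$, it suffices to show that
\begin{equation}\label{rare}
\Pp(Y_n\le z_n,\ Y_{n+1}\ge z_n+D)\le1/m .
\end{equation}
We have $Y_{n+1}-Y_n=\sum_kx_k\xi^{e_k}$, where $x_1,\dots,x_m\in(0,1]$ are
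the values of $x$ during the excursion between the two stays. For the first
value of $D$, \eqref{rare} follows from~\eqref{hoef}.

Under~\eqref{interior}, the bound~\eqref{zup} gives
$z_n/n\le(2K+2)\sqrt m$. For the second value of $D$, the event
in~\eqref{rare} therefore implies
\[
2\sqrt m\le Y_{n+1}-\Bigl(1+\frac1n\Bigr)Y_n
=\sum_{k=1}^m\Bigl(x_k-\frac{u_k^{(n)}}n\Bigr)\xi^{e_k}-\frac Zn .
\]
Here $|Z/n|\le1$. By~\eqref{offzero}, each coefficient has modulus at most
$2\eta+1/n\le3\eta$. By~\eqref{hoef}, the sum is at least $\sqrt m$ with
probability at most $\exp[-1/(18\eta^2)]\le1/m$.
\end{proof}

\begin{lemma}\label{duration}
Let $n\ge B$, and let $D$ be as in Lemma~\ref{shift}. Stay $n+1$ lasts at
least
\[
c\,\frac{m\log m}{D}\,(z_{n+1}-z_n)
\]
weeks.
\end{lemma}

\begin{proof}
We may assume that $\Delta=z_{n+1}-z_n$ is positive. During the stay, the
remaining distance $r=z_{n+1}-z$ falls from at least $\Delta$ to $0$. By
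Lemma~\ref{slope}, its weekly decrease is
\[
G_{n+1}(z)-\ell\le G_{n+1}(z_{n+1}-r)-G_{n+1}(z_{n+1})\le C(r+\log m)/m .
\]
So $r+\log m$ is multiplied each week by at least $1-C/m$, and the stay
lasts at least
\[
c\,m\log(1+\Delta/\log m)
\]
weeks. If $\Delta\le3D$, concavity and $D\ge\sqrt m$ give
\[
\log\Bigl(1+\frac{\Delta}{\log m}\Bigr)
\ge\frac{\Delta}{3D}\log\Bigl(1+\frac{3D}{\log m}\Bigr)
\ge c\,\frac{\Delta}{D}\log m ,
\]
as required.

If $\Delta>3D$, consider the first week of the stay with $z\ge z_n+D$. At
that time $r\ge\Delta-D-1\ge\Delta/3$. From then on the speed is at most
$C\log m/m$, by Lemma~\ref{shift}. So the stay lasts at least
$c\,\Delta m/\log m$ weeks. This suffices, because
$D\ge\sqrt m\ge(\log m)^2$ for large $m$.
\end{proof}

\subsection{The attendance at finite bias}\label{finite}

Let $n=n(T)$ be the number of uncrowded weeks before week $T$. These are
the last weeks of stays $0,\dots,n-1$.

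\begin{proof}[Proof of Theorem~\ref{main} when $\delta\ge\theta$]
Here $\ell^*=\max(\ell,\ell_-)$, which is within $\sqrt\eps$ of
$\max(\ell,\hat\ell_-)$. If $\hat\ell_->\ell$, Lemma~\ref{height} gives the
result. So let $\hat\ell_-<\ell$. We must show that $\avg{|x|}\to0$.

At most $(n+1)m$ weeks before $T$ have a history other than $e_0$. The sum
of $|x|$ over the remaining weeks is at most $u^{e_0}(T)+2n$, since only
$n$ of them have $x<0$. Lemma~\ref{height} therefore gives
\begin{equation}\label{waste}
\sum_{t<T}|x(t)|\le C(nm+B).
\end{equation}
Put $n_0=\lceil B\rceil$. If $n-1>n_0$, summing Lemma~\ref{duration} gives
\[
T\ge c\,\frac{m\log m}{D}\,(z_{n-1}-z_{n_0}).
\]
Together with~\eqref{zlow}, this shows that for every $T$,
\begin{equation}\label{count}
nm\le C\Bigl(Bm+\sqrt m\,z_{n_0}+\frac{D\,T}{\sqrt m\,\log m}\Bigr).
\end{equation}
Take $D=\sqrt{2m\log m}$ and let $T\to\infty$. We obtain
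$\avg{|x|}\le C/\sqrt{\log m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rates}]
Under~\eqref{interior} we may take $D=(2K+4)\sqrt m$, and~\eqref{zup} gives
$z_{n_0}\le CB\sqrt m$. Then~\eqref{count} becomes
$nm\le C(Bm+T/\log m)$. With~\eqref{waste} this proves (a), and with
Lemma~\ref{confine} it proves (b).

For (c), note that $z\ge z_j-1$ throughout stay $j+1$, and that
$|Y_{j+1}-Y_j|\le m$. By~\eqref{switch}, every week of that stay has
\[
x\le G_{j+1}(z_j-1)-G_j(z_j)
\le2S^2\,\Pp\bigl(z_j-m-1\le Y_j\le z_j\bigr)+\eps .
\]
Because of the term $b_s$, the law of $Y_j$ has density at most $1/\tau$.
So $x\le v:=2S^2(m+1)/\tau+\eps$ in every stay except the first. For
$n\ge1$ it follows that
\[
c(n-1)\sqrt m\le z_{n-1}\le z_0+vT .
\]
Now~\eqref{waste} gives $\avg{|x|}\le C\sqrt m\,v$, which is (c).

For (d), each crowded week of a stay raises $z$ by at least $1/(2N)$, and
these increases add up to at most $u^{e_0}(T)+n$. By~\eqref{zup},
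\[
T\le(n+1)m+n+2N\,[u^{e_0}(T)+n]\le CN(n\sqrt m+B).
\]
So $\liminf n/T\ge c/(N\sqrt m)$. At least $n-1$ excursions have been
completed, and each consists of $m$ weeks with $A-L\ge\theta N/2$. Both
lower bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{needed}(b)]
With sign payoffs $z$ moves by $\pm1$, so exactly $u^{e_0}(T)+2n$ weeks
before $T$ have history $e_0$. By~\eqref{zup} this is at most
$C(n\sqrt m+B)$, while $T\ge(n-1)m$. The stays thus occupy a long-run
fraction at most $C/\sqrt m$ of the time. By~\eqref{offzero},
$\avg{|A/N-\bar a|}\le\eta+C/\sqrt m$.
\end{proof}

\subsection{Vanishing bias}\label{vanishing}

To finish the proof of Theorem~\ref{main}, we may pass to a subsequence
along which $\delta$ converges. If the limit is not zero, we use
Section~\ref{finite} and the symmetry between attendance and absence. It
remains to treat $\delta\to0$. The law of large numbers does not settle
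this case, because the agents' choices are correlated with the history.

The payoffs are again linear. Below, $o(1)$ denotes a quantity that tends
to zero uniformly in time, with high probability, for fixed values of the
auxiliary parameters. We first show that no history accumulates a large
imbalance.

\begin{lemma}\label{balance}
Let $\delta\to0$ and fix $\lambda>0$. With high probability,
$\limsup_t|u^\mu(t)|/t\le\lambda$ for every $\mu$.
\end{lemma}

\begin{proof}
Let $t\ge t_0:=1+\lceil3\tau/\lambda\rceil$, and put $g=u(t)/t$, so that
$\sum_\nu|g^\nu|\le1$. Suppose that $g^\mu\ge\lambda$. Fix
$0<\kappa<\lambda$ with $9S^2\kappa/\lambda^2\le\lambda/2$. The set
$J=\{\nu:|g^\nu|\ge\kappa\}$ contains $\mu$ and has at most $1/\kappa$
elements.

By Lemma~\ref{few} with $w=2$, the $\Pe$-mean of
$(\sum_{\nu\notin J}g^\nu\xi^\nu)^2$ is at most $\kappa+o(1)$. So, apart
from a fraction at most $\lambda/2+o(1)$, every agent has
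$|\sum_{\nu\notin J}g^\nu\xi^\nu|\le\lambda/3$ for all pairs of her
strategies. The initial scores contribute at most $\lambda t/3$ to any
difference $V_s-V_{s'}$.

For each agent let $s^\circ$ maximize
$-\sum_{\nu\in J\setminus\{\mu\}}a_s^\nu g^\nu$, with ties going to the
smallest index. If the agent is not exceptional and $a^\mu_{s^\circ}=0$,
then $s^\circ$ outscores every strategy with $a_s^\mu=1$ by at least
$\lambda t/3$. She then stays home after $\mu$. By Lemma~\ref{few},
$\Pe(a^\mu_{s^\circ}=1)=\bar a+o(1)$. Hence
\[
F^\mu(u(t))\le\bar a+\lambda/2+o(1)\le\ell+\lambda .
\]
Thus, after $t_0$, the quantity $u^\mu(t)-\lambda t$ cannot increase while
it is non-negative. It follows that $u^\mu(t)\le\lambda t+t_0+1$ for all
$t$. The lower bound is symmetric.
\end{proof}

Fix an integer $w$. Call a history \emph{periodic} if, as a word, it has a
period $p\le w$. There are at most $2^{w+1}$ such histories.

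\begin{lemma}\label{periodic}
If $\delta\to0$, then
$\avg{|x|\,\mathbf 1\{\mu(t)\text{ is periodic}\}}=o(1)$.
\end{lemma}

\begin{proof}
Let $\beta_t\in\{0,1\}$ be the outcome of week $t$, the letters of $\mu(0)$
being $\beta_{-m},\dots,\beta_{-1}$. Call $t$ a \emph{break} if $\mu(t)$ is
periodic, with least period $p$, and $\beta_t\ne\beta_{t-p}$.

After a break, the next $m-2w$ histories are not periodic. Indeed, each of
them contains the letters $\beta_{t-2w},\dots,\beta_t$. If one had a period
$p'\le w$, we would get
\[
\beta_t=\beta_{t-p'}=\beta_{t-p'-p}=\beta_{t-p},
\]
a contradiction. So the long-run frequency of breaks is at most $1/(m-2w)$.

For a given periodic $\mu$, all visits that are not breaks have the same
sign of $x$. The sum of $|x|$ over the visits to $\mu$ before $T$ is
therefore at most $|u^\mu(T)|$ plus twice the number of breaks among them.
By Lemma~\ref{balance}, the average in the statement is at most
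$2^{w+1}\lambda+2/(m-2w)$ with high probability, and $\lambda$ is
arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} when $\delta\to0$]
We use a potential of the kind familiar from fictitious play,
\[
\Phi(t)=\frac1N\sum_i\Bigl[\max_sV_{i,s}(u(t))
-\frac1S\sum_sV_{i,s}(u(t))\Bigr]\ge0 .
\]
Let $q(t)$ be the fraction of agents who have two scores $V_s,V_{s'}$ within
distance $1$ of each other in week $t$. During that week, the score of the
strategy used by agent $i$ changes by $-a_{i,s_i(t)}^{\mu(t)}x(t)$. Her new
maximal score exceeds the new score of that strategy by at most $|x(t)|$,
and it can exceed it only if she is counted in $q(t)$. By Lemma~\ref{few},
the mean of all the entries $a_{i,s}^{\mu(t)}$ is $\bar a+o(1)=\ell+o(1)$.
Hence
\[
\Phi(t+1)-\Phi(t)\le-x(t)^2+|x(t)|\,q(t)+o(1).
\]
Since $\Phi\ge0$, we get
\begin{equation}\label{energy}
\avg{x^2}\le\avg{|x|\,q}+o(1).
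\end{equation}

Fix $h\in(0,1)$ and cut time into blocks of $w$ weeks. A history that
occurs twice in a block is periodic. In a given block, let $t_1<\dots<t_k$
be the weeks with $|x|\ge h$ and a non-periodic history. For an agent and a
pair of her strategies, let $y(t)$ be the difference $V_s-V_{s'}$ in week
$t$, and let $M$ count the $j$ with $|y(t_j)|\le1$. Then
\[
M^2\le\sum_{j,j'}\mathbf 1\{|y(t_{j'})-y(t_j)|\le2\}.
\]
For $j<j'$, the increment
\[
y(t_{j'})-y(t_j)=\sum_{t_j\le t<t_{j'}}x(t)\,\xi^{\mu(t)}
\]
involves at most $w$ histories. At least $j'-j$ of them occur just once,
with a coefficient of modulus at least $h$. By~\eqref{LO} and
Lemma~\ref{few}, the increment lies in $[-2,2]$ for a fraction at most
$C/(h\sqrt{j'-j})+o(1)$ of the agents.

The $\Pe$-mean of $M^2$ is therefore at most $Cw^{3/2}/h+o(1)$. Summing
over pairs of strategies, we get
$\sum_jq(t_j)\le Cw^{3/4}h^{-1/2}+o(1)$ in every block. The weeks with
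$|x|<h$ contribute at most $h$ to $\avg{|x|q}$, and the periodic ones
contribute $o(1)$ by Lemma~\ref{periodic}. So~\eqref{energy} gives
\[
\avg{x^2}\le h+Ch^{-1/2}w^{-1/4}+o(1).
\]
Taking $h$ small and then $w$ large shows that $\avg{x^2}\to0$ in
probability. Since $\ell^*=\ell$ when $\delta$ is small, this completes the
proof of Theorem~\ref{main}.
\end{proof}

\section{Conclusions}

With true information, linear payoffs and long memory, the agents of the
binary El Farol model reach the best attendance that their strategies
allow, up to $o(N)$. The comfort level does not have to be built into the
strategies. In this sense the self-organization that Arthur reported can be
a real effect of learning.

At finite bias the mechanism is explicit. The bias itself drives the
history to a single word, and on that word the agents can learn the right
attendance. Each time they cross the comfort level, they pay with $m$ weeks
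in which the bias reappears almost in full. Linear payoffs make the
crossings rare enough, because learning slows down as the error shrinks.
Sign payoffs lack this brake, and random information never lets one history
dominate.

The resulting state is far from the mixed equilibrium usually associated
with El Farol. When strategies favor attending and~\eqref{interior} holds,
the bar is slightly crowded nearly every week. The two usual measures of
efficiency can also disagree. For $\tau\ge N$ and $2^m/N$ fixed, the mean
number of missing or excess customers is polylogarithmic, while
$\sigma^2/N$ diverges.

Several questions remain open. We do not know whether the rate $1/\log m$
is sharp for $\tau=0$, and our bounds say nothing about the values $m\le6$
simulated in~\cite{CMO}. For a bias of order $N^{-1/2}$,
Theorem~\ref{main} does not resolve the scale $\sqrt N$ on which the phase
diagram of~\cite{CMO} is drawn. Finally, the proof uses the fact that
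agents remember only whether each week was crowded. It does not cover
predictors that depend on the exact past attendances.

\end{document}
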